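# A Short Proof of Convergence for Alrao

Claude

*Autonomous unpublished manuscript*

## Abstract

The output layer of the Alrao algorithm averages several copies of a classifier, each trained with its own learning rate. Blier, Wolinski and Ollivier proved that, for a convex loss, one small enough learning rate makes this average asymptotically as good as the best classifier. We prove their theorem with two one-line estimates on the normalizing constant of the averaging weights, using only Taylor's formula, convexity and Jensen's inequality. The argument does not need the original assumption of strong convexity at the optimum, and it also covers switch model averaging.

## 1. Introduction

The range of safe learning rates for gradient descent depends on the curvature of the loss, which is rarely known in advance. *All Learning Rates At Once* (Alrao; Blier, Wolinski and Ollivier, 2018) deals with this by using many learning rates together. On the output layer, it trains one copy of the classifier per learning rate and combines the copies by model averaging.

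Some of these copies may oscillate or diverge. The theorem of Blier et al. (2018, Appendix B) says that they do no lasting harm. With a convex loss, fixed lower layers, full-batch gradients and Bayesian weights, a single safe learning rate is enough to reach the optimal loss.

We show that this can be proved without determining what happens to the individual weights. It suffices to follow their normalizing constant.

**Contributions.**

- We give a self-contained proof of the Alrao convergence theorem, consisting of the estimates (3) and (4) below. It invokes no convergence theorem from optimization and has no case distinction.
- The same proof removes the strong convexity assumption and bounds the total excess loss. It also applies to the switch, the averaging method used in the Alrao experiments.

## 2. Related Work

The only earlier proof of the theorem that we know is the original one, which has five stages:

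1. The convergence theorem for convex gradient descent, with strong convexity at the optimum, shows that the parameters of one copy converge.
2. The linear convergence theorem for strongly convex functions, applied near the optimum, shows that the excess losses of this copy are summable.
3. The copies are divided into those with summable excess losses and the others.
4. The weights of the second group are shown to vanish.
5. That group is discarded, the remaining weights are renormalized, and Jensen's inequality is applied.

We keep two ideas from this proof: summability for one copy, and Jensen's inequality for the mixture. Estimate (3) replaces stages 1 and 2, including the two theorems they cite. Estimate (4) replaces stages 3 to 5.

The ingredients of both estimates are classical, and our contribution is their use to shorten this proof. Estimate (3) is the standard one-step inequality for gradient descent (see, e.g., Lee and Wright, 2018, Eq. 12). Following the logarithm of a normalizing constant is the usual analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006; de Rooij et al., 2014, Lemma 1). The equality in (4) is the harmonic mean identity of Bayesian statistics (Newton and Raftery, 1994). Obtaining convergence from a finite total of nonnegative errors is familiar in Bayesian sequence prediction (e.g., Hutter, 2003). None of these results is assumed below.

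## 3. Motivation

A first attempt would be to quote a regret bound for model averaging (e.g., Mourtada and Maillard, 2017, Proposition 1). Such a bound controls the sum of the excess losses of the mixture. But a mixture can outperform every single classifier, so these terms can be negative. A bound on their sum does not by itself exclude infinitely many bad steps.

We therefore bound the excess loss at each step by a nonnegative quantity: the decrease, at that step, of the logarithm of the normalizing constant. One good copy keeps this constant away from zero, so the decreases must tend to zero.

## 4. The Alrao Output Layer: Description

**Definitions and notation.** Fix data $(x_i,y_i)_{1\le i\le N}$. The lower layers are frozen, so we regard $x_i$ as their output. A classifier $C$ maps each input to a distribution over labels, and has loss

$$
L(C):=-\frac1N\sum_{i=1}^N\log C(x_i)_{y_i}.
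$$

For a family $(C_\theta)_{\theta\in\mathbb R^d}$, write $L(\theta):=L(C_\theta)$.

**Update rule.** Each copy $j\in\{1,\dots,N_{\mathrm{cl}}\}$ has a learning rate $\eta_j>0$ and an arbitrary starting point $\theta_j^{(0)}$, and follows

$$
\theta_j^{(t)}=\theta_j^{(t-1)}-\eta_j\nabla L\big(\theta_j^{(t-1)}\big). \tag{1}
$$

The likelihood of the data under $C_\theta$ is $e^{-NL(\theta)}$. Given prior probabilities $\pi_j>0$, the Bayesian weights (normalized to sum to 1) and the Alrao classifier are

$$
a_j^{(t)}\propto\pi_j\prod_{s=1}^t e^{-NL(\theta_j^{(s)})},
\qquad
\Phi_t:=\sum_j a_j^{(t)}\,C_{\theta_j^{(t)}}. \tag{2}
$$

For $\pi_j=1/N_{\mathrm{cl}}$, these are the weights in the proof of Blier et al., and $L(\Phi_t)$ is their Alrao loss. Appendix A treats the variant in which the weights lag one step behind the parameters.

**Assumptions.** The function $\theta\mapsto L(\theta)$ is convex and $C^2$, satisfies $\nabla^2L\preceq\lambda I$ everywhere, and attains its minimum $L^*$ at some point $\theta^*$. Blier et al. also require $\nabla^2L(\theta^*)\succ0$, which we do not.

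## 5. Convergence Result

**Theorem 1.** *Under these assumptions, if $\eta_k\le1/\lambda$ for some copy $k$, then*

$$
\limsup_{t\to\infty}L(\Phi_t)\le L^*.
$$

*Proof.* Set

$$
\delta_j^{(t)}:=L\big(\theta_j^{(t)}\big)-L^*\ge0,
\qquad
w_j^{(t)}:=\pi_j\prod_{s=1}^t e^{-N\delta_j^{(s)}},
\qquad
Z_t:=\sum_j w_j^{(t)}.
$$

Then $a_j^{(t)}=w_j^{(t)}/Z_t$, and $Z_t$ is nonincreasing. We first show that its limit is positive, then bound the loss in terms of $Z_{t-1}/Z_t$.

Let $r_t:=\|\theta_k^{(t)}-\theta^*\|^2$ and $g:=\nabla L(\theta_k^{(t-1)})$. By Taylor's formula, step (1) lowers the loss of copy $k$ by at least $(\eta_k-\lambda\eta_k^2/2)\|g\|^2\ge\eta_k\|g\|^2/2$. Using this, then convexity of $L$, then expanding the square $r_t$, we get

$$
\delta_k^{(t)}
\;\le\;\delta_k^{(t-1)}-\frac{\eta_k}2\|g\|^2
\;\le\;\big\langle g,\theta_k^{(t-1)}-\theta^*\big\rangle-\frac{\eta_k}2\|g\|^2
\;=\;\frac{r_{t-1}-r_t}{2\eta_k}. \tag{3}
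$$

The right-hand side telescopes, so $Z_t\ge w_k^{(t)}\ge\pi_k\,e^{-Nr_0/(2\eta_k)}$ for all $t$. Hence $Z_t$ has a positive limit, and $Z_{t-1}/Z_t\to1$.

Now apply Jensen's inequality for the logarithm twice: first to the mixture $\Phi_t(x_i)_{y_i}$ at each data point, then to the numbers $e^{N\delta_j^{(t)}}$. Since $w_j^{(t)}e^{N\delta_j^{(t)}}=w_j^{(t-1)}$, this gives

$$
L(\Phi_t)-L^*
\;\le\;\sum_j a_j^{(t)}\delta_j^{(t)}
\;\le\;\frac1N\log\sum_j a_j^{(t)}e^{N\delta_j^{(t)}}
\;=\;\frac1N\log\frac{Z_{t-1}}{Z_t}. \tag{4}
$$

The right-hand side tends to $0$. ∎

## 6. Limitations and Perspectives

**Total excess loss.** The right-hand side of (4) is nonnegative and telescopes, with $Z_0=1$. For the uniform prior, the lower bound on $Z_t$ therefore gives

$$
\sum_{t\ge1}\max\big(L(\Phi_t)-L^*,\,0\big)
\;\le\;\frac{\|\theta_k^{(0)}-\theta^*\|^2}{2\eta_k}+\frac{\log N_{\mathrm{cl}}}{N}.
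$$

The first term is the bound that (3) gives for copy $k$ alone. The second is the cost of not knowing $k$ in advance.

**Softmax layers.** Dropping strong convexity matters for the usual classifier $\mathrm{softmax}(W^Tx+b)$. Adding a common constant to the entries of $b$ leaves its loss unchanged, so its Hessian is singular everywhere. Theorem 1 applies to it without reparameterization whenever the minimum is attained.

**Remaining assumptions.** Like the original theorem, Theorem 1 requires frozen lower layers, exact gradients and the existence of a minimizer. It does not address stochastic gradients, or the random learning rates that Alrao uses in hidden layers.

## 7. Conclusion

Convergence of the Alrao output layer follows from two facts about one nonincreasing sequence $Z_t$. A safe learning rate keeps $Z_t$ away from zero, and the decrease of $\log Z_t$ bounds the excess loss of the mixture. The copies with unsuitable learning rates need no separate analysis.

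## Appendix A. Weights Delayed by One Step

The two appendices give extensions and are not needed for Theorem 1.

In an online implementation, the weights used at time $t$ have not yet seen the loss at time $t$. The classifier is then

$$
\Phi'_t:=\sum_j a_j^{(t-1)}C_{\theta_j^{(t)}}.
$$

Since $w_j^{(t-1)}\ge w_j^{(t)}$, we have $a_j^{(t-1)}\ge(Z_t/Z_{t-1})\,a_j^{(t)}$. Thus $\Phi'_t\ge(Z_t/Z_{t-1})\,\Phi_t$ at every input and label, and

$$
L(\Phi'_t)\le L(\Phi_t)+\log\frac{Z_{t-1}}{Z_t}.
$$

The last term tends to $0$, so $\limsup_tL(\Phi'_t)\le L^*$. If the weights also include the likelihood at time $0$, that factor can be absorbed into the prior $\pi$.

## Appendix B. Convergence with the Switch

The switch (van Erven et al., 2012) is Bayesian averaging over the countable set of finite switching schedules. A schedule $\sigma$ specifies a copy $\sigma(t)$ for each time $t$, and changes copy finitely often. Here one time step is one full batch. The weight of copy $j$ at time $t$ is the posterior mass of $\{\sigma:\sigma(t)=j\}$.

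The resulting classifier is therefore (2), with schedules in place of copies and

$$
\theta_\sigma^{(t)}:=\theta_{\sigma(t)}^{(t)}.
$$

Suppose the prior gives positive mass to the schedule that always uses the copy $k$ of Theorem 1. This holds for the prior of Blier et al. (2018, Appendix A).

The proof of Theorem 1 then applies unchanged. Estimate (3) concerns only this constant schedule. For the others, the proof uses only $\delta_\sigma^{(t)}\ge0$. At each time, the predictions and the numbers $\delta_\sigma^{(t)}$ take at most $N_{\mathrm{cl}}$ values, so the sums in (4) converge and both uses of Jensen's inequality remain valid.

Hence $\limsup_tL(\Phi_t)\le L^*$ for the switch. By Appendix A, the same holds when its posterior is computed before the current batch is seen.
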